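# Refinement of Macro-actions using Logarithmically Many Local MDPs per Region

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much work must be done inside each region of a Markov decision process to obtain good macro-actions. Hauskrecht, Meuleau, Kaelbling, Dean and Boutilier showed that macros generated from $\varepsilon$-accurate exit values lose at most $2\varepsilon\beta/(1-\beta)$, where $\beta$ is the discount factor. Under the same hypothesis, we reduce this bound by any prescribed factor $\eta$, while the final abstract MDP still has one macro per region. A region with $d$ exits has to solve only $O(d^2\log(2p/\eta))$ local MDPs, where $p$ is the total number of peripheral states. This count holds in all regions simultaneously, whatever the discount factor, the size of the region, or the number of its entrances. Earlier guarantees for the busiest region grow polynomially in $p$ or in $1/\eta$. The seeds are chosen adaptively, and we show that both adaptivity and the factor $\log(1/\eta)$ are necessary.

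## 1 Introduction

A large Markov decision process (MDP) can often be divided into regions that communicate through few states. Hauskrecht, Meuleau, Kaelbling, Dean and Boutilier [7] exploit this by planning in an *abstract MDP*, whose states lie on region boundaries and whose actions are local policies, or *macros*. A macro is generated by assigning *seed* values to the exits of a region and solving the resulting *local MDP*. Their main theorem bounds the loss of the abstract MDP by the seed error times twice the effective horizon. The bound is therefore informative for long horizons only when the seeds are very accurate.

To multiply the bound by a small factor $\eta$, one must solve more local MDPs. One possibility is to prepare many macros in advance. The coverage technique of [7] uses a grid of seeds, which takes about $\eta^{-d}$ macros for a region with $d$ exits. Parr [11] builds caches that can be far smaller in practice, and Wen et al. [15] bound the loss in terms of the quality of a given set of seeds. In the worst case, any such set is exponentially large in $d$.

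The other possibility is to let the answers of one region influence the seeds of another, as in the decomposition methods of Kushner and Chen [9] and Dean and Lin [3]. Hauskrecht et al. describe such a refinement scheme and leave its analysis open. Later general results can be applied to the question. Retaining past policies, as Scherrer [12] does, or anchoring value iteration, as Lee and Ryu [10] do, takes $O(1/\eta)$ local MDPs per region when the discount factor is near one. A cutting-plane method [14] takes $O(p\log(2p/\eta))$ per region, where $p$ is the number of boundary states in the whole MDP.

The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [4] on decomposable convex optimization. Applied here, it makes the *total* number of local MDPs nearly linear in the sum of the boundary sizes. Ghadiri et al. [5] extend this to a weighted total, for weights fixed in advance. These guarantees allow some region to do a constant fraction of all the work, and they charge each region for its entrances as well as its exits.

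After recalling the model in Section 2, we show in Section 3 that $O(d^2\log(2p/\eta))$ local MDPs suffice in *every* region, with $d$ the number of exits of that region. For mazes laid out on a planar grid, the dependence on $p$ disappears. Section 4 gives lower bounds, which show that the count is optimal up to a constant factor for such mazes when rooms have boundedly many exits. Throughout, the resource we count is the number of local MDPs solved. The computation that selects the seeds uses only macro models, and we do not bound its running time.

## 2 The Hierarchical Model

### 2.1 Regions and Macro-actions

Let $M=\langle S,A,T,R\rangle$ be a finite MDP with discount factor $0<\beta<1$ and optimal value function $V$. Rewards are maximized. We use the model of [7].

**Definition 1** *A decomposition is a partition of $S$ into regions $S_i$. The exits $XPer(S_i)$ are the states outside $S_i$ that can be reached from it in one step. The entrances $EPer(S_i)$ are the states of $S_i$ that are exits of another region. The set of all entrances, which is also the set of all exits, is denoted $S'$. A macro for $S_i$ is a policy $\pi:S_i\to A$, followed until the region is left.*

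We write $p=|S'|$, assume $p\ge1$, and put $d_i=\max\{1,|XPer(S_i)|\}$.

Suppose $\pi$ starts at an entrance $s$ and completes at time $t$. Its *model* consists of the expected discounted reward $r^\pi(s)$ collected before time $t$, and the numbers
$$P^\pi(s,x)=E\big[\beta^t\,\mathbf 1\{t<\infty,\ s^t=x\}\big].$$
For $\sigma\in\mathbf R^{S'}$, let
$$Q^\pi_s(\sigma)=r^\pi(s)+\sum_x P^\pi(s,x)\sigma(x).$$
Let $\tau\ge1$ be a lower bound on completion times, and put $\gamma=\beta^\tau$.[^1] Then $\sum_xP^\pi(s,x)\le\gamma$.

[^1]: The bound is understood to apply to every local policy started at an entrance. The choice $\tau=1$ is always valid.

### 2.2 Abstract and Local MDPs

**Definition 2** *Given a nonempty macro set $A_i$ for each region, the abstract MDP has state space $S'$ and Bellman operator*
$$F'_s(\sigma)=\max_{\pi\in A_i}Q_s^\pi(\sigma),\qquad s\in EPer(S_i).$$
*Its optimal value function $V'$ is the fixed point of $F'$.*

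**Definition 3** *The local MDP $M_i(\sigma)$ behaves like $M$ within $S_i$, and stops with reward $\sigma(x)$ on reaching an exit $x$. Solving it returns an optimal macro and the model of that macro.*

Let $F_s(\sigma)$ be the maximum of $Q_s^\pi(\sigma)$ over all macros of the region containing $s$. The macro returned by $M_i(\sigma)$ attains this maximum at every entrance of $S_i$. Each $F_s$ is convex and monotone, and depends only on the exits of its region. Both $F$ and $F'$ are $\gamma$-contractions in the maximum norm $\|\cdot\|$ on $\mathbf R^{S'}$. Since $V$ satisfies the Bellman equations of each $M_i(V)$, we have $F(V)=V$ on $S'$.

The result to be improved is the following.

**Theorem 1 (Hauskrecht et al. [7])** *Suppose that $|\sigma_i(x)-V(x)|\le\varepsilon$ for every region $S_i$ and every $x\in XPer(S_i)$. If each $A_i$ contains a macro generated by $M_i(\sigma_i)$, then*
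$$\|V'-V\|\le\frac{2\varepsilon\beta^\tau}{1-\beta^\tau}.$$

## 3 Refinement and Quality of a Macro Set

### 3.1 Macro Generation using Refined Peripheral Values

The loss in Theorem 1 arises because an inconsistency between the seeds of neighboring regions can be paid for at every crossing. We reduce the loss by making the seeds nearly consistent with one another, that is, by making $\|F(\sigma)-\sigma\|$ small.

**Theorem 2** *There are an absolute constant $C$ and a deterministic procedure with the following property. Suppose it is given the entrances and exits of the regions, a number $\varepsilon>0$, seeds as in Theorem 1, and $0<\eta\le1$. The procedure accesses $M$ only by solving local MDPs. For every $i$, it solves at most*
$$C\,d_i^2\,\log(2p/\eta)$$
*of them in region $S_i$. It returns one macro per region, and any abstract MDP containing these macros satisfies*
$$\|V'-V\|\le\eta\cdot\frac{2\varepsilon\beta^\tau}{1-\beta^\tau}.$$

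We derive this from a result on convex programs whose constraints come in blocks. A block may have any number of constraints, but they are all nonlinear in the same few variables.

**Definition 4** *A block program has the form*
$$\text{minimize } c\cdot u\ \text{ over } u\in U,\quad\text{subject to } f_s(u_{X_i})\le L_s(u)\quad(1\le i\le n,\ s\in E_i).$$
*The following are known: a compact convex set $U\subseteq[-1,1]^m$, a vector $c$ with $\|c\|_1\le1$, coordinate sets $X_i$ of sizes $d_i\ge1$, disjoint finite index sets $E_i$, and affine functions $L_s$. The functions $f_s:\mathbf R^{d_i}\to\mathbf R$ are convex and unknown. Some $u^0\in U$ satisfies every constraint with slack at least $1$.*

*A query to block $i$ at $y\in\mathbf R^{d_i}$ returns, for each $s\in E_i$, an affine function $\ell\le f_s$ with $\ell(y)=f_s(y)$ and $\|\nabla\ell\|_1\le1$.*

**Theorem 3** *For $0<\delta\le1$, a feasible point of a block program with cost within $\delta$ of optimal can be found deterministically with $O(d_i^2\log(2n/\delta))$ queries to block $i$, for all $i$ simultaneously.*

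The proof occupies Sections 3.2–3.4. The reduction below uses anchoring [6, 10] to remove the discount factor from the count, and ends with the residual bound of Williams and Baird [16].

**Proof of Theorem 2.** At each $x\in S'$, let $\sigma^0(x)$ be one of the seeds supplied for $x$, so that $\|\sigma^0-V\|\le\varepsilon$. Put $\alpha=\eta/6$ and
$$g(v)=\frac{1-\alpha}{2\varepsilon}\big(F(\sigma^0+2\varepsilon v)-\sigma^0\big),\qquad \bar v=\frac{V-\sigma^0}{2\varepsilon}.$$
The map $g$ is a monotone $(1-\alpha)$-contraction with convex coordinates. Since $F(V)=V$ and $\|\bar v\|\le1/2$,
$$\|g(v)-\bar v\|\le(1-\alpha)\|v-\bar v\|+\alpha/2.\tag{1}$$
Hence its fixed point $v^*$ satisfies $\|v^*-\bar v\|\le1/2$ and $\|v^*\|\le1$. Also $\|g(0)\|\le1$.

We first show that it suffices to find $v$ with $\|v-v^*\|\le\alpha$. Put $\sigma^*=\sigma^0+2\varepsilon v^*$ and $\sigma=\sigma^0+2\varepsilon v$. Then $\|\sigma^*-V\|\le\varepsilon$, so
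$$\|F(\sigma^*)-\sigma^*\|=\alpha\|F(\sigma^*)-\sigma^0\|\le2\alpha\varepsilon.$$
It follows that $\|F(\sigma)-\sigma\|\le2\alpha\varepsilon+2\|\sigma-\sigma^*\|\le\eta\varepsilon$. Return the macros generated by the local MDPs $M_i(\sigma)$. Any abstract MDP containing them has $F'(\sigma)=F(\sigma)$. By contraction, both $V$ and $V'$ lie within $\gamma\eta\varepsilon/(1-\gamma)$ of this vector, which gives the claimed loss.

To find $v$, consider the following program in $(v,\xi)\in[-1,1]^{S'}\times[0,1]$:
$$\text{minimize }\sum_s v(s)+\frac{2(p+1)}{\alpha}\,\xi\quad\text{subject to } g_s(v)\le v(s)+2\xi\quad(s\in S').\tag{2}$$
Let $(v,\xi)$ be feasible and put $\mu=\max_s(v^*(s)-v(s))$. If $\mu>0$, then
$$v^*=g(v^*)\le g(v)+(1-\alpha)\mu\le v+2\xi+(1-\alpha)\mu.$$
Thus $\mu\le2\xi/\alpha$ in all cases. The cost of $(v,\xi)$ exceeds that of the feasible point $(v^*,0)$ by
$$\frac{2\xi}{\alpha}+\sum_s\Big(v(s)-v^*(s)+\frac{2\xi}{\alpha}\Big).$$
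Every term is nonnegative, so $(v^*,0)$ is optimal. If the excess is at most $\alpha/2$, then each $v(s)-v^*(s)$ is a difference of two numbers in $[0,\alpha/2]$. In that case $\|v-v^*\|\le\alpha/2$.

After its objective is divided by $5p/\alpha$, program (2) is a block program with $u^0=(0,1)$. There is a block for each region with an entrance, so $n\le p$. We take $E_i=EPer(S_i)$ and $X_i=XPer(S_i)$, using an arbitrary single coordinate if there are no exits. One local MDP answers a query, because the model of its macro gives a supporting affine function for every entrance. Theorem 3 with $\delta=\alpha^2/(10p)$ completes the proof. ∎

### 3.2 Ellipsoids of Seeds

To prove Theorem 3, we attach to each block an ellipsoid of seeds on which the answers received so far are nearly affine. A few queries inside the ellipsoid then certify all the constraints of the block. The block is left alone until its ellipsoid moves appreciably.

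Inscribed ellipsoids go back to Tarasov, Khachiyan and Erlikh [13], and lazy updating is familiar from interior-point methods [2]. The additional device here is a small reward for being far from the ellipsoid last examined. Resetting this reward pays for a multiplicative increase in the weight of the block, in the spirit of Clarkson's reweighting [1]. A bound on each weight then bounds the queries to each block.

In this subsection we fix a dimension $d$.

**Definition 5** *A shape is a pair $Y=(y,\Sigma)$, with center $y\in\mathbf R^d$ and positive semidefinite covariance $\Sigma$. We identify it with the matrix*
$$Y=\begin{pmatrix}1&y^\top\\ y&\Sigma+yy^\top\end{pmatrix},\qquad \det Y=\det\Sigma.$$
*For an affine function $a$, let $\|a\|_Y^2=a(y)^2+\nabla a^\top\Sigma\nabla a$. Define*
$$D(Y)=(\det Y)^{1/(8d)},\qquad h(Y,Z)=1-\frac{\sqrt{\det Y\det Z}}{\det\frac{Y+Z}{2}},$$
*where $h$ is used only for nonsingular shapes.*

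Let $\phi_Y$ be the square root of the joint density of two independent centered Gaussian vectors with covariance matrix $Y$. A Gaussian integral gives $\int\phi_Y\phi_Z=1-h(Y,Z)$. So $h$ is a squared Hellinger distance: it lies in $[0,1]$, and $\sqrt h$ satisfies the triangle inequality.

Given nonsingular shapes $Y_0,Y_1$, choose linear coordinates in which $\Sigma_0=I$ and $\Sigma_1=\operatorname{diag}(\rho_k^2)$, with $\rho_k>0$. This multiplies all determinants by a common factor. With $\Delta=y_1-y_0$, the shape $\bar Y=(Y_0+Y_1)/2$ has covariance $\operatorname{diag}((1+\rho_k^2)/2)+\Delta\Delta^\top/4$. Therefore
$$1-h(Y_0,Y_1)=\frac1{1+z}\prod_k\frac{2\rho_k}{1+\rho_k^2},\qquad z=\sum_k\frac{\Delta_k^2}{2(1+\rho_k^2)}.\tag{3}$$
In these coordinates, define the *midshape* $Y_*$ by
$$y_*=\frac{y_0+y_1}{2},\qquad \Sigma_*=\operatorname{diag}(\mu_k)+\frac{\Delta\Delta^\top}{16},\qquad \mu_k=\frac{1+6\rho_k+\rho_k^2}{8}.$$
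Since $\mu_k\le(1+\rho_k^2)/2$, we have $Y_*\preceq\bar Y$.

The midshape respects the constraints we shall impose, and it gains volume whenever the two shapes differ.

**Lemma 1** *Write $h_{01}=h(Y_0,Y_1)$.*

*(a) If $a$ is affine, with $|a(y_j)|\le w_j$ and $\|a\|_{Y_j}\le2w_j$ for $j=0,1$, then $\|a\|_{Y_*}\le w_0+w_1$.*

*(b) $D(Y_*)\ge\big(1+\frac{h_{01}}{72d}\big)\frac{D(Y_0)+D(Y_1)}{2}$.*

*(c) For every nonsingular shape $Z$, $\ h(Y_*,Z)\ge\frac{h(Y_0,Z)+h(Y_1,Z)}{2}-h_{01}$.*

**Proof.** (a) We may assume $w_0+w_1>0$, since otherwise $a=0$. Put
$$a_j=a(y_j),\qquad r_j=\sqrt{4w_j^2-a_j^2},\qquad W=(w_0+w_1)^2-\tfrac14(a_0+a_1)^2.$$
We must show $\nabla a^\top\Sigma_*\nabla a\le W$. The triangle inequality for the vectors $(r_j,a_j)$ gives $W\ge(r_0+r_1)^2/4$. Expanding squares gives
$$4(W-r_0r_1)=2(r_1-r_0)^2+(a_1-a_0)^2-4(w_1-w_0)^2.$$
Subtract the two identities $4w_j^2=r_j^2+a_j^2$, and use $r_j\le2w_j$ and $|a_j|\le w_j$. This yields $2|w_1-w_0|\le|r_1-r_0|+|a_1-a_0|/2$, and hence
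$$4(w_1-w_0)^2\le2(r_1-r_0)^2+\tfrac12(a_1-a_0)^2.$$
So $W\ge r_0r_1+(a_1-a_0)^2/8$. Averaging the two lower bounds on $W$, we obtain
$$W\ge\frac{r_0^2+6r_0r_1+r_1^2}{8}+\frac{(\nabla a\cdot\Delta)^2}{16}.$$
By hypothesis, $r_0^2\ge\sum_k(\nabla a)_k^2$ and $r_1^2\ge\sum_k\rho_k^2(\nabla a)_k^2$. Cauchy–Schwarz then gives $r_0r_1\ge\sum_k\rho_k(\nabla a)_k^2$, and (a) follows.

(b) Fix $k$, write $\rho_k=e^t$, and let $h_k=1-2\rho_k/(1+\rho_k^2)$. Then
$$h_k=1-1/\cosh t\le2\tanh^2(t/2)\le32\tanh^2(t/8).$$
Since $\mu_k=\big((1+\sqrt{\rho_k})^4+(1-\sqrt{\rho_k})^4\big)/16$,
$$\mu_k\ge\Big(\frac{1+\sqrt{\rho_k}}2\Big)^4=\Big(\frac{1+\rho_k^{1/4}}2\Big)^8\big(1+\tanh^2(t/8)\big)^4\ge\Big(\frac{1+\rho_k^{1/4}}2\Big)^8\Big(1+\frac{h_k}8\Big).$$
The rank-one determinant formula gives $\det\Sigma_*\ge(1+z/4)\prod_k\mu_k$, and (3) gives $h_{01}\le z+\sum_kh_k$. Thus
$$D(Y_*)\ge\Big(1+\frac{h_{01}}8\Big)^{1/(8d)}\prod_k\Big(\frac{1+\rho_k^{1/4}}2\Big)^{1/d}.$$
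By concavity of the geometric mean, the product is at least $(D(Y_0)+D(Y_1))/2$. Now use $\ln(1+h_{01}/8)\ge h_{01}/9$.

(c) The ratio $\det(Y+Z)/\det Y=\det(I+Z^{1/2}Y^{-1}Z^{1/2})$ decreases in $Y$ in the semidefinite order. Together with log-concavity of the determinant, this gives
$$\det(Y_*+Z)\ge\frac{\det Y_*}{\det\bar Y}\det(\bar Y+Z)\ge\frac{\det Y_*}{\det\bar Y}\sqrt{\det(Y_0+Z)\det(Y_1+Z)}.$$
Part (b) implies $\det Y_*\ge\sqrt{\det Y_0\det Y_1}$. Substituting both inequalities into the definition of $h$,
$$(1-h(Y_*,Z))(1-h_{01})\le\sqrt{(1-h(Y_0,Z))(1-h(Y_1,Z))}.$$
The left side is at least $1-h(Y_*,Z)-h_{01}$. The right side is at most the arithmetic mean of the two factors under the root. ∎

### 3.3 Construction of the Seeds

Return to a block program. Let $\Lambda_s$ be the set of affine functions received so far for constraint $s\in E_i$. For $\ell\in\Lambda_s$, write $t_\ell=L_s(u)-\ell(u_{X_i})$ for its slack at $u$.

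**Definition 6** *A configuration consists of a point $u\in U$ and, for each block, a shape $Y_i$ centered at $u_{X_i}$, such that:*

- *$\|a\|_{Y_i}\le2$ for each of the $d_i$ coordinate functions $a$;*
- *$\|\ell-\ell'\|_{Y_i}\le2(t_\ell+t_{\ell'})$ for all $s\in E_i$ and all $\ell,\ell'\in\Lambda_s$.*

*It is nonsingular if all its shapes are.*

Taking $\ell=\ell'$ shows that slacks are nonnegative, so $|(\ell-\ell')(u_{X_i})|\le t_\ell+t_{\ell'}$. Lemma 1(a) therefore applies to both kinds of constraint. Two nonsingular configurations thus have a *midconfiguration*, formed by averaging their points and taking midshapes in every block.

Nonsingular configurations always exist. Let $u^*$ be optimal, and for $0<\zeta\le1$ take
$$u=(1-\zeta)u^*+\zeta u^0,\qquad \Sigma_i=\zeta^2I.\tag{4}$$
All slacks are at least $\zeta$, so $\|\ell-\ell'\|_{Y_i}^2\le(t_\ell+t_{\ell'})^2+4\zeta^2\le2(t_\ell+t_{\ell'})^2$. The coordinate constraints hold as well.

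Each block stores two nonsingular *reference shapes*: a coarse one $Z_i=(z_i,\Gamma_i)$, and a fine one $Z_i'$ with center $z_i'$. Their thresholds are
$$\theta=2^{-10}\quad\text{and}\quad\theta_i'=2^{-16}/d_i.$$
With $\mathbf e_k$ denoting the standard basis vectors, the *test points* of the block are
$$z_i\pm\tfrac1{16}\Gamma_i^{1/2}\mathbf e_k\quad(1\le k\le d_i),\qquad\text{and}\qquad 2z_i'-z_i.$$
Changing the fine reference changes only the last of them. The next lemma is the reason that the number of entrances does not matter.

**Lemma 2** *Suppose all test points of block $i$ have been queried. If a nonsingular configuration has $h(Y_i,Z_i)\le\theta$ and $h(Y_i,Z_i')\le\theta_i'$, then its point $u$ satisfies every constraint of block $i$.*

**Proof.** Write $Y_i=(y,\Sigma)$ and $|x|_\Sigma=(x^\top\Sigma^{-1}x)^{1/2}$. If $h\le1/5$ in (3), then all $\rho_k$ lie in $[1/2,2]$, and $\sum_k\Delta_k^2\le10h/(1-h)\le16h$. So the norms $|\cdot|_\Sigma$ and $|\cdot|_{\Gamma_i}$ agree within a factor of two, and
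$$|y-z_i|_\Sigma\le\frac18,\qquad |y-z_i'|_\Sigma\le\frac1{64\sqrt{d_i}}.$$
Every test point therefore has the form $y+x$ with $|x|_\Sigma\le1/4$.

Moreover $|2(y-z_i')|_{\Gamma_i}\le1/(16\sqrt{d_i})$, so $z_i+2(y-z_i')$ lies in the convex hull of the first $2d_i$ test points. Its average with the last test point is $y$. Hence $y$ is a convex combination of test points.

Fix $s\in E_i$, and let $\ell_0\in\Lambda_s$ have the least slack. If $\ell\in\Lambda_s$ was returned at the test point $y+x$, then
$$\begin{aligned}f_s(y+x)=\ell(y+x)&\le L_s(u)-t_\ell+\nabla\ell_0\cdot x+\tfrac14\|\ell-\ell_0\|_{Y_i}\\&\le L_s(u)+\nabla\ell_0\cdot x.\end{aligned}$$
Average these inequalities with the weights of the convex combination. The linear terms cancel, and convexity gives $f_s(y)\le L_s(u)$. ∎

Each block also stores a counter $q_i$. Put $\kappa_i=1/(216d_i)$, and define
$$H_i(Y)=h(Y,Z_i)+h(Y,Z_i'),\qquad b_i(Y)=\sqrt{e^{q_i}D(Y)\big(1+\kappa_iH_i(Y)\big)}.$$
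Setting $b_i(Y)=0$ for singular $Y$ makes $b_i$ continuous. The *score* of a configuration is
$$J=-c\cdot u+\lambda\sum_ib_i(Y_i).$$

The procedure starts with $\lambda=1/n$, $q_i=0$ and $Z_i=Z_i'=(0,I)$, and queries all test points. With $K=\lceil5\ln(6/\delta)\rceil$, it then repeats the following steps.

1. Find a configuration of maximum score.
2. If some block has $h(Y_i,Z_i)>\theta$ or $h(Y_i,Z_i')>\theta_i'$, choose one such reference and replace it by $Y_i$. Add $\kappa_i\vartheta/3$ to $q_i$, where $\vartheta$ is the threshold of that reference. Query the test points that changed, and return to step 1.
3. Otherwise, output $u$ if $\lambda$ has already been halved $K$ times. If it has not, halve $\lambda$ and return to step 1.

The maximum in step 1 exists by compactness, and every maximizer is nonsingular. To see the latter, note that the configurations form a convex set in the variables $u$ and $\Sigma_i^{1/2}$. Move a fraction $t$ of the way from a singular configuration toward (4). Each singular block gains at least a positive constant times $t^{1/8}$, while all other terms of $J$ change by $O(t)$. For small $t$ the score increases.

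### 3.4 The Number of Local MDPs

Write $\operatorname{gap}(u)=c\cdot(u-u^*)$, and let
$$G=\max J+c\cdot u^*=\max\Big(\lambda\sum_ib_i(Y_i)-\operatorname{gap}(u)\Big).$$
Initially $G\le4$. Indeed $|\operatorname{gap}|\le2$, and $\det\Sigma_i\le4^{d_i}$ implies $b_i\le2$.

**Lemma 3** *Step 2 does not increase $G$.*

**Proof.** Let $\mathcal C_0$ and $\mathcal C_1$ be the maximizers before and after the step. Queries only add constraints, so both are configurations for the old data, as is their midconfiguration $\mathcal C_*$. We mark updated quantities with a plus sign.

Consider any block, omitting its index, and let $Y_0,Y_1,Y_*$ be its three shapes. Since $3\kappa=1/(72d)$, parts (b) and (c) of Lemma 1 give
$$\begin{aligned}D(Y_*)(1+\kappa H(Y_*))&\ge\frac{D(Y_0)+D(Y_1)}2\big(1+\kappa H(Y_*)+3\kappa h_{01}\big)\\&\ge\frac{D(Y_0)+D(Y_1)}2\Big(1+\kappa\frac{H(Y_0)+H(Y_1)+2h_{01}}2\Big).\end{aligned}$$
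By Cauchy–Schwarz,
$$2b(Y_*)\ge b(Y_0)+\sqrt{e^qD(Y_1)\big(1+\kappa(H(Y_1)+2h_{01})\big)}.\tag{5}$$

We claim that the last term is at least $b^+(Y_1)$. This is clear for a block that was not updated. In the updated block, a reference $Z$ with $h(Y_0,Z)>\vartheta$ was replaced by $Y_0$. The triangle inequality for $\sqrt h$ gives $\vartheta\le2h_{01}+2h(Y_1,Z)$. Consequently
$$H^+(Y_1)=H(Y_1)+h_{01}-h(Y_1,Z)\le H(Y_1)+2h_{01}-\vartheta/2.$$
Using $1+\kappa H^+\le1.01$ and $\kappa\vartheta\le0.01$, we get
$$1+\kappa(H(Y_1)+2h_{01})\ge1+\kappa H^+(Y_1)+\kappa\vartheta/2\ge e^{\kappa\vartheta/3}\big(1+\kappa H^+(Y_1)\big).$$
This proves the claim.

Summing (5) over the blocks yields $2J(\mathcal C_*)\ge J(\mathcal C_0)+J^+(\mathcal C_1)$. Since $J(\mathcal C_*)\le J(\mathcal C_0)$, it follows that $J^+(\mathcal C_1)\le J(\mathcal C_0)$. ∎

**Lemma 4** *Whenever step 3 is reached, the current point $u$ is feasible and $\operatorname{gap}(u)\le1.5\,G$. Halving $\lambda$ replaces $G$ by at most $0.8\,G$.*

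**Proof.** Feasibility follows from Lemma 2, so $\operatorname{gap}(u)\ge0$. Take any nonsingular configuration, with point $u'$, and form its midconfiguration with the current one. By Lemma 1(b), each $b_i$ retains at least the fraction $(2\cdot1.01)^{-1/2}>0.7$ of its current value. Hence
$$G\ge0.7\big(G+\operatorname{gap}(u)\big)-\tfrac12\big(\operatorname{gap}(u)+\operatorname{gap}(u')\big),$$
that is,
$$0.4\operatorname{gap}(u)-\operatorname{gap}(u')\le0.6\,G.\tag{6}$$
Applying (6) to the configurations (4) and letting $\zeta\to0$ gives $\operatorname{gap}(u)\le1.5\,G$.

Now apply (6) to the maximizer $(u',(Y_i'))$ found after halving. The new value of $G$ is
$$\tfrac12\Big(\lambda\sum_ib_i(Y_i')-\operatorname{gap}(u')\Big)-\tfrac12\operatorname{gap}(u')\le0.5\,G+0.3\,G.\qquad∎$$

**Proof of Theorem 3.** By Lemmas 3 and 4, $G\le4(0.8)^j$ after $j$ halvings. Configuration (4) with $\zeta=1$ is always available, and it shows that $G\ge\lambda e^{q_i/2}-2$ for each $i$. Since $\lambda\ge2^{-K}/n$, we have at all times
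$$q_i\le\bar q:=2\ln(6n2^K)=O(\log(2n/\delta)).$$
The coarse reference of block $i$ is therefore replaced at most $3\bar q/(\kappa_i\theta)=O(d_i\bar q)$ times, at a cost of at most $2d_i+1$ queries each. Its fine reference is replaced at most $3\bar q/(\kappa_i\theta_i')=O(d_i^2\bar q)$ times, at a cost of one query each.

So the procedure terminates within the stated counts. By Lemma 4, its output is feasible and has gap at most $6(0.8)^K\le\delta$. ∎

### 3.5 Consequences for Macro Sets

Two choices of $\eta$ in Theorem 2 are worth recording. Taking $\eta=(1-\beta)/2$ removes the horizon from the bound of Theorem 1. The loss is then at most $\varepsilon$, after $O\big(d_i^2\log\frac{2p}{1-\beta}\big)$ local MDPs in region $S_i$.

Alternatively, suppose we know only that rewards lie in $[0,1]$. Take every seed, and $\varepsilon$, equal to $1/(2(1-\beta))$, and let $\eta=\delta(1-\beta)^2$ with $0<\delta\le1$. The loss is then at most $\delta$ after
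$$O\Big(d_i^2\log\frac{2p}{(1-\beta)\delta}\Big)$$
local MDPs in region $S_i$. To obtain the same guarantee from Theorem 1, the coverage technique uses about $\big(\beta/((1-\beta)^2\delta)\big)^{d_i}$.

In a maze, the count can be made independent of the number of rooms.

**Corollary 1** *Suppose the regions occupy distinct points of $\mathbf Z^2$, transitions join only regions at $\ell_\infty$-distance at most one, and $d_i\le d$ for all $i$. Then the loss bound of Theorem 2 is attained with $O(d^2\log(2d/\eta))$ local MDPs per region.*

**Proof.** Use the notation of the proof of Theorem 2. Tile the grid by squares of side $r=\lceil\alpha^{-1}\ln(2/\alpha)\rceil$. For each tile, consider the concentric square of side $3r$. Restrict $g$ to the entrances of the regions in this square, holding all other coordinates at zero. There are at most $d(3r+2)^2$ free coordinates.

By (1), the fixed point $\tilde v$ of the restricted map lies within $1/2$ of $\bar v$. Program (2) for the restricted map therefore finds $\tilde v$ to accuracy $\alpha/2$, using $O(d^2\log(2d/\eta))$ local MDPs per region.

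We have $\|\tilde v-v^*\|\le1$. At a free coordinate, $|\tilde v-v^*|$ is at most $1-\alpha$ times its largest value at an exit of the same region. On the central tile it is thus at most $(1-\alpha)^r\le\alpha/2$. Combining the answers from the central tiles gives $v$ with $\|v-v^*\|\le\alpha$, which suffices. Each region takes part in at most nine runs. ∎

## 4 Limits on the Reuse and Refinement of Macros

Both results in this section concern MDPs with two regions and $\tau=1$.

### 4.1 Macro Sets Fixed in Advance

The macros of Theorem 2 depend on the surrounding MDP. Without such dependence, even a fixed improvement of Theorem 1 takes exponentially many macros.

**Theorem 4** *For every even $d$, every $\beta$ and every $\varepsilon>0$, there are a region with $d$ exits and a seed with the following property. For any set of fewer than $e^{d/16}$ macros, the region can be completed to an MDP in which the seed is $\varepsilon$-accurate and the loss exceeds $\frac18\cdot\frac{2\varepsilon\beta}{1-\beta}$.*

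**Proof.** The region is a single state $s$. For each set $B$ of $d/2$ exits, it has an action that pays nothing and moves uniformly into $B$. Every exit returns to $s$, paying $\varepsilon$ if it belongs to a set $B^*$ of size $d/2$, and $-\varepsilon$ otherwise. Whatever $B^*$ is, $V(s)=\beta\varepsilon/(1-\beta^2)$, and the constant seed $\beta V(s)$ is $\varepsilon$-accurate.

Choose $B^*$ uniformly. For fixed $B$, Hoeffding's inequality for sampling without replacement [8] gives $\Pr(|B\cap B^*|\ge\frac34|B|)\le e^{-d/16}$. So some $B^*$ has a smaller overlap with every available macro. For this $B^*$, the loss at $s$ exceeds $V(s)/2>\beta\varepsilon/(4(1-\beta))$. ∎

### 4.2 Adaptively Chosen Seeds

Now consider any procedure that learns about the MDP, and obtains its macros, only by solving local MDPs. We say that it *succeeds* if its loss is at most $\eta\cdot2\varepsilon\beta/(1-\beta)$.

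**Theorem 5** *(a) Let $0<\eta\le1/40$ and $N=\lfloor\log_{40}(1/\eta)\rfloor$. A randomized procedure that solves at most $N/4$ local MDPs per region succeeds with probability at most $1/2$ on some instance with one exit per region.*

*(b) Let $d\ge2$ and $\eta\le1/(16d^2)$. A deterministic procedure that always succeeds must, on some instance with $d$ exits per region, solve at least $d-1$ local MDPs in one region.*

**Proof.** (a) Let $\beta=1-4^{-N}$. The first region contains a state $s$ and an absorbing state of reward zero. The second contains a state $x$ that returns to $s$ with reward zero. An action $(\nu,c)$ at $s$ pays $\nu c$, moves to $x$ with probability $(1-\nu)/\beta^2$, and otherwise moves to the absorbing state. Using this action forever has value $c$. With seed $\sigma(x)=\beta v$, the local MDP selects an action maximizing $\nu(c-v)$. Ties are broken in a fixed order.

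Draw independent uniform digits $\omega_j\in\{1,2\}$ and put $c_j=\sum_{i\le j}\omega_i10^{-i}$. For $1\le j\le N$, include the *level-$j$* actions $(2^{-j},c_j)$ and $(2^{j-2N},c_j)$. Their transition probabilities are valid because $\nu\ge2^{1-2N}\ge1-\beta^2$. Zero seeds are accurate to $\varepsilon=1/4$. Without a level-$N$ action, the loss is at least $10^{-N}>\eta\cdot2\varepsilon\beta/(1-\beta)$.

Suppose $|v-c_j|\ge10^{-j}/2$. Every action of a later level $i$ has $0<c_i-c_j<|v-c_j|/2$ and $2^{j+1-2N}\le\nu\le2^{-j-1}$. It is strictly beaten by the first level-$j$ action if $v<c_j$, and by the second if $v>c_j$. The answer is then determined by the first $j$ digits.

After each query, reveal the digits up to the first such $j$, or all digits if there is none. The unrevealed digits remain uniform. Distinct possible values of $c_j$ are at least $10^{-j}$ apart, so a query reveals more than $t$ new digits with probability at most $2^{-t}$. It therefore reveals at most two new digits in expectation.

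A level-$N$ action is returned only if all $N$ digits are revealed. By Markov's inequality, this has probability at most $1/2$ after $N/4$ queries. Averaging gives a fixed choice of digits with the same bound.

(b) Let $\beta=1-1/(4d)$. The first region has entrances $s_1,\dots,s_d$ and exits $x_1,\dots,x_d$, and each $x_k$ leads to $s_k$ with reward zero.[^2] The indices carry a hidden order. At $s_j$, action $k$ pays $1$ and moves to $x_k$ if $k$ precedes $j$. Otherwise it pays nothing and moves to an absorbing state of reward zero inside the region. Zero seeds are accurate to $\varepsilon=d$.

At each query, append to the order an unplaced index whose exit has the largest seed. For every completion of the order, there is then one and the same optimal macro that moves only to placed exits. Return this macro.

After at most $d-2$ queries, the available macros can collect at most $d-2$ rewards. From the entrance that comes last in the order, the optimal policy collects $d-1$. The loss is at least $\beta^{2(d-2)}\ge1/2$, whereas $\eta\cdot2\varepsilon\beta/(1-\beta)<1/2$. ∎

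[^2]: To make every $x_k$ an exit regardless of the order, add to the first region a state that is never entered and that moves uniformly to the $x_k$.

## 5 Conclusions

Under the hypothesis of Hauskrecht et al., the loss of the abstract MDP can be made to decay exponentially in the number of local MDPs solved in each region. The rate depends only on the number of exits. For mazes whose rooms have boundedly many exits, Corollary 1 and Theorem 5(a) show that $\Theta(\log(1/\eta))$ local MDPs per room are necessary and sufficient to gain a small factor $\eta$.

Several questions remain. The dependence on the number of exits lies between linear and quadratic, up to the logarithmic factor. In particular, when regions have many exits, our bound on the total work is weaker than that of [4]. We do not know whether the term $\log p$ is needed for general decompositions. Finally, our constants are large and the score is maximized exactly, whereas the methods of [4, 5] run in polynomial time. An efficient implementation that preserves the bound in every region is still to be found.
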